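# Class Identification Above a Noise Floor: When Does Memory Help?

Claude

*Autonomous unpublished manuscript*

***Abstract*—An unknown point of a Banach space lies in one of two classes, and its class must be found in the limit from observations with known error bounds. In every case resolved by Kulkarni and Tse, a rule that sees only the latest observation does as well as one that remembers them all. We ask what happens when the error bounds decrease to a positive floor. The answer depends on the shape of the unit ball: memory never helps if and only if the space is finite dimensional and the ball is a polytope. We give necessary and sufficient conditions for discernibility without memory in every Banach space, and with memory in uniformly convex and finite-dimensional polyhedral spaces. For Euclidean errors, no memory is needed on the line, a fixed number of states always suffices in the plane, and in three dimensions some discernible classes defeat every finite-state rule.**

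***Index Terms*—Classification, discernibility, bounded noise, memoryless, finite memory, polytope, uniform convexity.**

## I. Introduction

In many identification problems, further measurements remove only part of the error. An object $x$ is chosen from one of two classes $A_0$ and $A_1$, and at time $n$ we receive an estimate within a known distance $r_n$ of $x$. The bounds $r_n$ improve, but level off at a positive value. Here are two examples.

1) The impulse response of a system is estimated under bounded disturbances, and we must decide whether the system meets a specification. Longer experiments help, but the disturbances leave a residual error [16].

2) A sensor reports the position of a fixed target, and we must decide which of two regions contains it. The error consists of a decaying transient and an arbitrary bounded term.

Can anything be gained in such problems by remembering the earlier, less accurate estimates?

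Scale the floor to be 1. If two objects from different classes are within distance 2, no rule can succeed. If the distance between the classes exceeds 2, one late observation suffices. The question therefore concerns classes at distance exactly 2, just as the theory without a floor concerns classes at distance 0.

Our main result, Proposition 7, is that memory never helps precisely when the unit ball is a finite-dimensional polytope. For example, it is useless when errors in the plane are measured by a regular polygon with a million sides, and sometimes indispensable when they are measured by a disk. Our second result, Propositions 9 and 10, concerns the amount of memory. An absolute number of states can replace unlimited memory in the Euclidean plane, and no finite number can do so in three dimensions.

The question comes from Kulkarni and Tse [12], who built on Cover [4] and Dembo and Peres [6]. They treat known bounds that tend to zero and, separately, a noise floor with no rate. They observe that memory changes none of the conditions they obtain. Related topological criteria appear in formal learning theory [10], in the theory of representations [5], and in recent work on hypothesis testing [2]. Such criteria cannot distinguish equivalent norms, whereas the effect studied here does.

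Memory restrictions are known to matter in language learning, where different observations carry different parts of the information [14], [11]. Our finite-state rules are the time-varying ones of Cover [3], which Hirschler and Cover [9] applied to testing the irrationality of a coin's bias. Time-invariant machines for adversarial hypothesis testing are studied in [15]. We know of no earlier result relating the value of memory in class identification to the shape or dimension of the error ball.

Section II sets up the problem. Sections III, IV, and V treat rules with no memory, unlimited memory, and finite memory. Section VI gives examples, and Section VII lists some remaining questions.

## II. Discernibility Above a Noise Floor

### A. Problem Setup

Let $X$ be a real Banach space with closed unit ball $K$, and let $B(x,r)=x+rK$. We write $\rho$ for the infimum distance between sets, with $\rho=\infty$ if one is empty. Fix numbers $\epsilon_1\ge\epsilon_2\ge\cdots>0$ tending to zero, and put $r_n=1+\epsilon_n$. An *information sequence* for $x$ is any sequence with

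$$\|x_n-x\|\le r_n\qquad\text{for all } n. \tag{1}$$

A point $y$ is *consistent* at time $n$ if $\|x_i-y\|\le r_i$ for all $i\le n$.

The classes $A_0,A_1$ are arbitrary subsets of $X$, and we put

$$U_j=A_j+K,\qquad j=0,1.$$

If $U_0$ and $U_1$ meet, a constant sequence is an information sequence for objects of both classes. So success requires $\|x-y\|>2$ for all $x\in A_0$, $y\in A_1$.

### B. Discernibility Criteria

A rule *with memory* answers $h_n(x_1,\dots,x_n)\in\{0,1\}$ at time $n$. A *memoryless* rule answers $h_n(x_n)$. An *$m$-state* rule starts in a fixed one of $m$ states, and its answer and next state are functions of $n$, the current state, and $x_n$. Memoryless rules are the one-state rules.

A rule *discerns* the classes if, on every information sequence for every $x\in A_j$, it answers $j$ at all large times. It does so *in the Cesaro sense* if it answers $j$ on a set of times of density one. We say that *memory helps in $X$* if some pair of classes is discernible with memory but not without it. None of our conclusions depends on the choice of $(\epsilon_n)$.

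### C. Two Known Results

Two sets are *$F_\sigma$ separated* if they lie in disjoint sets, each a countable union of closed sets.

*Fact 1 ([6]; [12, Proposition 1]):* If two subsets of a metric space are $F_\sigma$ separated and $0<\omega_n\to0$, some memoryless rule discerns them from all sequences whose $n$th term is within $\omega_n$ of the unknown point.

*Fact 2 (Elton and Odell [7]):* Every infinite-dimensional normed space contains an infinite set of unit vectors whose mutual distances are at least some constant greater than 1.

## III. Results on Discernibility Without Memory

A single condition governs memoryless rules in all spaces. Table I summarizes how the later sections compare with it.

**TABLE I. Summary of Results**

| Space | Condition with memory | Memory helps | States needed in the worst case |
|---|---|---|---|
| Finite dimensional, $K$ a polytope | $U_0,U_1$ $F_\sigma$ separated | No | One |
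| Euclidean plane | Same | Yes | Finitely many, more than one |
| Euclidean, dimension $\ge3$ | Same | Yes | No finite number |
| Other uniformly convex, dimension $\ge2$ | Same | Yes | More than one |
| Any other Banach space | Same condition is necessary | Yes | More than one |

*Proposition 1:* The following are equivalent.

(a) The classes are discernible without memory.

(b) They are discernible without memory in the Cesaro sense.

(c) There are increasing unions $A_j=\bigcup_kA_j^k$ with $\rho(A_0^k,A_1^k)>2$ for every $k$.

(d) Each $A_j$ is a countable union of sets $D$ such that $\rho(y,D)>2$ for every $y\in A_{1-j}$.

*Proof:* Clearly (a) implies (b), and (c) implies (d).

Assume (b). For $x\in A_j$, let $G_x$ be the set of $n$ such that $h_n=j$ throughout $B(x,r_n)$. Some information sequence causes an error at every $n\notin G_x$, so $G_x$ has density one. Let

$$A_j^k=\{x\in A_j: |G_x\cap[1,n]|>n/2\text{ for all }n\ge k\}.$$

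If $x\in A_0^k$ and $y\in A_1^k$, some $n\le k$ lies in $G_x\cap G_y$. The balls $B(x,r_n)$ and $B(y,r_n)$ are then disjoint, so $\|x-y\|>2r_k$. This gives (c).

Assume (c). For large $n$, let $k(n)$ be the largest $k\le n$ with $\rho(A_0^k,A_1^k)>2r_n$. Answer 0 exactly when $B(x_n,r_n)$ meets $A_0^{k(n)}$. This is correct for objects in $A_0^{k(n)}\cup A_1^{k(n)}$, and $k(n)\to\infty$. So (a) holds.

Finally, assume (d). Taking finite unions, we may suppose that the sets covering $A_j$ form an increasing sequence $D_j^k$. For $x\in A_j$, let $\kappa(x)$ be the least $k$ with $x\in D_j^k$, and put

$$A_j^k=\{x\in A_j:\rho(x,D_{1-j}^{\kappa(x)})\ge2+1/k\}.$$

These sets increase to $A_j$. If $x\in A_0^k$, $y\in A_1^k$, and, say, $\kappa(y)\le\kappa(x)$, then $y\in D_1^{\kappa(x)}$, so $\|x-y\|\ge2+1/k$. This gives (c). □

In finite dimensions, (c) says that the classes lie in $F_\sigma$ sets $E_0,E_1$ for which $E_0+K$ and $E_1+K$ are disjoint. For one direction take $E_j=\bigcup_k\overline{A_j^k}$, and for the other exhaust $E_j$ by compact sets. Thus we first cover by $F_\sigma$ sets and then add $K$. In the condition of the next section, the order is reversed.

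## IV. Results on Discernibility with Memory

### A. A Necessary Condition

The following argument also works with no floor, in any metric space. For separable spaces, that version is known in substance [10], [5].

*Proposition 2:* If the classes are discernible with memory, then $U_0$ and $U_1$ are $F_\sigma$ separated.

*Proof:* Metric spaces are paracompact, so for each $n$ there is a locally finite cover $\mathcal C_n$ of $X$ by nonempty closed sets of diameter at most $\epsilon_n$. Choose a point in each set. A *code* for $z$ is a sequence $(C_n)$ with $z\in C_n\in\mathcal C_n$, and we run the rule on a code by presenting the chosen points. If $z\in x+K$, these form an information sequence for $x$.

Let $F_j^N$ be the set of points having a code on which the rule answers $j$ at all times $n\ge N$. These sets increase with $N$, cover $U_j$, and miss $U_{1-j}$. Each point has finitely many choices for each $C_n$. By König's lemma, $z\in F_j^N$ exactly when, for every $m\ge N$, it has a partial code $(C_1,\dots,C_m)$ giving answer $j$ at times $N,\dots,m$. For fixed $m$, such points form a locally finite union of closed sets $C_1\cap\dots\cap C_m$. Hence $F_j^N$ is closed.

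The sets $\bigcup_N(F_j^N\setminus F_{1-j}^N)$, $j=0,1$, are therefore $F_\sigma$. They are disjoint and contain $U_0$ and $U_1$, respectively. □

### B. Uniformly Convex Spaces

With a round ball, observations that never exclude a class are forced to converge at a known rate.

*Proposition 3:* If $X$ is uniformly convex, the classes are discernible with memory if and only if $U_0$ and $U_1$ are $F_\sigma$ separated.

*Proof:* Only sufficiency remains. Uniform convexity, applied to $(z-p)/r_n$ and $(q-z)/r_n$, gives positive numbers $\omega_n\to0$ such that

$$p,q\in B(z,r_n),\quad \|p-q\|\ge2\quad\Longrightarrow\quad\|z-(p+q)/2\|\le\omega_n.$$

Let $g_n$ be the rule of Fact 1 for $U_0,U_1$ and $(\omega_n)$. If only one class has a consistent point, answer that class. Otherwise answer $g_n(x_n)$.

Let $x\in A_j$ be the unknown. If the other class ever has no consistent point, the rule is correct from then on. If both classes have consistent points at every time, then $\|x_i-x_n\|\le\omega_i+\omega_n$ for all $i\le n$. So $x_n$ converges to some $z$, with $\|x_i-z\|\le\omega_i$. Since $z\in x+K\subset U_j$, eventually $g_n(x_n)=j$. □

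### C. Polytopes

The next proof uses a covering of $2K$ by translates of $K$. Coverings of this kind also occur in the study of convex normality [8].

*Proposition 4:* Let $X$ be finite dimensional and $K$ a polytope. If $U_0$ and $U_1$ are $F_\sigma$ separated, the classes are discernible without memory.

*Proof:* For $v\in K$, the sets $K-v$ and $2(K-v)$ agree near the origin, since each agrees there with the same cone. Hence $v+K$ contains a relative neighborhood of $2v$ in $2K$. By compactness, $2K\subset V+K$ for some finite $V\subset K$.

Take increasing closed sets $F^k$ that cover $U_0$ and miss $U_1$. As $V$ is finite, the sets

$$D^k=\{x\in A_0:x+V\subset F^k\}$$

cover $A_0$. Suppose $y\in A_1$ and $\rho(y,D^k)\le2$. Then $y-p\in2K$ for some $p\in\overline{D^k}$, so $y-p\in v+K$ for some $v\in V$. The point $p+v$ lies in both $F^k$ and $y+K$, a contradiction. Exchanging the classes gives the other half of Proposition 1(d). □

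### D. All Other Spaces

We first describe a configuration in which memory helps.

*Lemma 1:* Let $P$ be a compact set without isolated points, and let $p_1,p_2,\dots\in P$ be dense in it. Suppose that points $q_i$ and numbers $\eta_i>0$ satisfy the following for every $i$:

(i) $P\cap B(q_i,2)=\{p_i\}$;

(ii) no ball of radius $1+\eta_i$ that meets $P$ contains both $q_i$ and some $q_l$ with $l>i$.

Then $A_0=P\setminus\{p_1,p_2,\dots\}$ and $A_1=\{q_1,q_2,\dots\}$ are discernible with memory but not without it.

*Proof:* Choose $N_1<N_2<\cdots$ with $\epsilon_{N_i}\le\eta_i$. Answer 1 at time $n$ exactly when some $q_i$ with $N_i\le n$ is consistent. This succeeds on $A_1$.

Let the unknown be $x\in A_0$. If two indices $i<l$ each caused an answer 1 at some time, the ball $B(x_{N_i},r_{N_i})$ would contain $x,q_i,q_l$, contrary to (ii). So at most one index $i$ ever does so. By (i), $\|x-q_i\|>2r_n$ for large $n$, and then $q_i$ is inconsistent.

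Now suppose $A_0=\bigcup_kD^k$. By the Baire category theorem, some $\overline{D^k}$ has nonempty interior in $P$, and so contains some $p_i$. Then $\rho(q_i,D^k)\le2$, and Proposition 1(d) fails. □

We build $P$ by the following scheme. Fix a map $b$ with $1\le b(m)<m$ for $m\ge2$, taking every positive integer value infinitely often. At step $m$, choose a point $p_m$ and a closed set $Z_m\ni p_m$, maintaining

$$p_a\notin Z_i\qquad(a\ne i). \tag{2}$$

Then choose $s_m>0$ so that $B(p_a,s_m)$ misses $Z_i$ for all distinct $a,i\le m$. For $m\ge2$ we require

$$\|p_m-p_{b(m)}\|\le s_{m-1}/2,\qquad s_m\le s_{m-1}/2. \tag{3}$$

Given (3), maintaining (2) requires only that $p_m\notin Z_{b(m)}$ and that $p_a\notin Z_m$ for $a<m$.

*Lemma 2:* The closure $P$ of $\{p_m\}$ is compact, has no isolated points, and has diameter at most $2s_1$. Moreover, $P\cap Z_i=\{p_i\}$.

*Proof:* Iterating $b$ and summing (3) gives $P\subset\bigcup_{a\le m}B(p_a,s_m)$ for every $m$. This proves compactness and the diameter bound. It also gives $P\cap Z_i\subset B(p_i,s_m)$ for all $m\ge i$. The $p_m$ are distinct by (2), and $p_i$ is the limit of those with $b(m)=i$. □

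*Proposition 5:* If $X$ is finite dimensional and $K$ is not a polytope, memory helps in $X$.

*Proof:* The ball has infinitely many extreme points, so they accumulate at a unit vector $v$. Call an extreme point $v'$ *good* if $2v-v'\notin K$.

Every extreme point $v'\ne v$ close enough to $v$ is good. Indeed, $S=\{w:v\pm w\in K\}$ is convex and symmetric, so it is a neighborhood of zero in its linear span. If $v'$ is not good, then $v'-v\in S$. If this vector is small enough, $2(v'-v)\in S$ as well. Thus $2v'-v\in K$, contrary to extremality.

For good $v'$, we have $2v'-v\notin K$ by extremality and $3v-2v'\notin K$ by convexity. Taking $w=4(v'-v)$, we get arbitrarily small vectors with

$$\|2v+w\|>2,\qquad\|2v-w\|>2. \tag{4}$$

Run the scheme with good points $v_m\to v$ and

$$q_m=p_m+2v_m,\qquad Z_m=B(q_m,2)\cup B(p_m+2v,2)\cup B(p_m-2v,2).$$

Start with $p_1=0$ and any good $v_1$. At step $m$, write $b=b(m)$ and choose $w$ satisfying (4), with $\|w\|\le s_{m-1}/2$. Since $v_b$ is extreme, we can choose the sign of $w$ so that $\|2v_b-w\|>2$. Then $p_m=p_b+w$ is outside $Z_b$, and hence outside every earlier $Z_a$. In particular, $\|p_m-p_a\pm2v\|>2$ for $a<m$. So any good $v_m$ close enough to $v$ makes $p_a\notin Z_m$ for all $a<m$. We also take $\|v_m-v\|<1/m$.

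Lemma 2 gives (i). Suppose that, for some $i$, no $\eta_i$ satisfies (ii). By compactness, some ball $B(z,1)$ contains $q_i$, a point $p\in P$, and a point $q$ that is either some $q_l$ with $l>i$ or of the form $p'+2v$ with $p'\in P$.

By (i), $p=p_i$. The vectors $z-p_i$ and $q_i-z$ lie in $K$ and average to the extreme point $v_i$, so $z=p_i+v_i$. Since $\|q-p_i\|\le2$, (i) rules out $q=q_l$. Thus $q=p'+2v$ with $p'\in B(p_i-2v,2)\subset Z_i$, which forces $p'=p_i$. But then $2v-v_i=q-z\in K$, although $v_i$ is good. So (ii) holds, and Lemma 1 applies. □

In infinite dimensions there may be no extreme points. We use the following consequence of Fact 2 instead.

*Lemma 3:* If $X$ is infinite dimensional, there are $\delta,c>0$, unit vectors $u_k$, and norm-one functionals $f_k$ such that $f_k(u_k)=1$ and

$$\|u_k-u_l\|\ge1+\delta,\qquad\|f_k-f_l\|\ge c\qquad(k\ne l).$$

*Proof:* Shrinking the set in Fact 2 slightly gives an infinite set $E_0$ of vectors of a common norm $\theta<1$, with mutual distances at least $1+\delta$ for some $\delta>0$. Suppose that $u_i,f_i$ have been chosen for $i<k$, along with an infinite $E_{k-1}\subset E_0$ at distance at least $1+\delta$ from each $u_i$.

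Pick $e\in E_{k-1}$ and norm-one functionals $g_i$ with $g_i(e-u_i)=\|e-u_i\|$. Take $y\ne0$ annihilated by all $f_i,g_i$, $i<k$. The line $e+\mathbb Ry$ meets the unit sphere in two points, with $e$ between them. By convexity, each member of $E_{k-1}\setminus\{e\}$ is at distance at least $1+\delta$ from one of the two. Let $u_k$ be one that serves infinitely many members, and let these members form $E_k$.

Choose a norm-one $f_k$ with $f_k(u_k)=1$. For $i<k$,

$$\|u_k-u_i\|\ge g_i(u_k-u_i)=\|e-u_i\|\ge1+\delta,$$

and $(f_k-f_i)(u_k-e)=1-f_k(e)\ge1-\theta$. So $c=(1-\theta)/2$ works. □

*Proposition 6:* Memory helps in every infinite-dimensional Banach space.

*Proof:* Take $u_k,f_k$ from Lemma 3, and a weak-star cluster point $f$ of $(f_k)$. For each finite-dimensional subspace $L\subset X^*$,

$$\rho(f_k,L)>c/3\quad\text{for all but finitely many }k, \tag{5}$$

since otherwise $L$ would contain a bounded infinite set with mutual distances at least $c/3$. Discarding finitely many terms, assume that no $f_k$ is a multiple of $f$.

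Run the scheme with $p_m\in\ker f$, distinct indices $k(m)$, and

$$q_m=p_m+2u_{k(m)},\qquad Z_m=\{p:f_{k(m)}(p-p_m)\ge0\}.$$

Note that $Z_m\supset B(q_m,2)$. Start with $p_1=0$, $k(1)=1$, and $s_1=\delta/2$.

At step $m$, write $b=b(m)$, $g=f_{k(b)}$, and $s=s_{m-1}$. Choose $p'\in\ker f$ with $\|p'-p_b\|\le s/4$ and $g(p'-p_b)<0$. By (5) and the choice of $f$, there is an unused index $k$ with

$$\rho(f_k,\operatorname{span}\{f,g\})>c/3,\qquad|f_k(p'-p_a)|<cs/12\quad(a<m).$$

By the Hahn–Banach theorem, the restriction of $f_k$ to $\ker f\cap\ker g$ has norm greater than $c/3$. Choose $w$ in this subspace with $\|w\|=s/4$ and $f_k(w)>cs/12$. Set $p_m=p'+w$ and $k(m)=k$. Then $g(p_m-p_b)<0$ and $f_k(p_a-p_m)<0$ for $a<m$, as the scheme requires.

Lemma 2 gives (i). It also gives $\|q_i-q_l\|\ge2(1+\delta)-\delta=2+\delta$ for $i\ne l$. So (ii) holds with $\eta_i=\delta/3$, and Lemma 1 applies. □

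*Proposition 7:* Memory helps in a Banach space if and only if its unit ball is not a finite-dimensional polytope.

*Proof:* Combine Propositions 2, 4, 5, and 6. □

### E. Eventually Valid Bounds

In finite dimensions, the advantage of memory depends on being able to trust early observations. The proof adapts the locking sequences of Blum and Blum [1].

*Proposition 8:* Let $X$ be finite dimensional, and require (1) only after an unknown finite time. Then discernibility, with or without memory, is equivalent to the conditions of Proposition 1.

*Proof:* The eventual answers of a memoryless rule are unaffected by finitely many bad observations, so the conditions suffice.

Conversely, take a successful rule with memory and a countable dense set $Y\subset X$. A finite sequence $\sigma$ from $Y$ *locks* $x\in A_j$ if the rule answers $j$ throughout every continuation of $\sigma$ with $x_n\in Y\cap B(x,r_n)$. Some $\sigma$ locks $x$, for otherwise repeated extensions would produce infinitely many errors. So the countably many sets $D^\sigma=\{x\in A_j:\sigma\text{ locks }x\}$ cover $A_j$.

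If $y\in A_{1-j}$ and $\rho(y,D^\sigma)\le2$, take $p\in\overline{D^\sigma}$ with $\|p-y\|\le2$. Continue $\sigma$ with points $x_n\in Y$ satisfying $\|x_n-(p+y)/2\|<\epsilon_n$. This sequence is admissible for $y$. Each finite part of the continuation also obeys the bounds for some point of $D^\sigma$ near $p$. So the rule answers $j$ forever, a contradiction. This proves (d). □

## V. Results on Discernibility with Finite Memory

We return to (1) and take the norm to be Euclidean. On the line, one state suffices by Proposition 7.

### A. The Plane

The rule of Proposition 3 uses the whole past. In the plane it can be replaced by a bounded counter, because the places where the classes come closest are locally arranged in a linear order.

*Proposition 9:* There is an absolute constant $m_0$ such that every pair of classes in the Euclidean plane that is discernible with memory is discernible with $m_0$ states.

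*Proof:* We proceed in four steps.

*1) Localization.* Let $\beta=10^{-4}$ and choose $n_0$ with $\epsilon_{n_0}\le\beta$. Round $x_{n_0}$ to a nearest point $o\in\beta\mathbb Z^2$, and store $o$ modulo $10\mathbb Z^2$ permanently. Later observations are within distance 3 of $o$, so $o$ can always be recovered. The unknown lies in $B(o,1+2\beta)$. It therefore suffices to treat two nonempty classes in this ball with a bounded number of further states.

Put $o$ at the origin. For $x\in A_0$ and $y\in A_1$, the parallelogram law and $\|x-y\|>2$ give $\|x+y\|<0.041$. Also $\|y\|\ge1-2\beta$. After a rotation, the closures $P=\overline{A_0}$ and $Q=\overline{A_1}$ thus lie within $1/10$ of $(0,-1)$ and $(0,1)$, respectively. We have $\rho(P,Q)\ge2$, and may assume equality.

*2) Ordering the contacts.* A *contact* is a pair $(p,q)\in P\times Q$ with $\|p-q\|=2$. For two contacts $(p,q)$ and $(p',q')$, put $\bar p=(p+p')/2$. The inequalities $\|p'-q\|\ge2$ and $\|p-q'\|\ge2$ give

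$$\langle p'-p,q-\bar p\rangle\le0\le\langle p'-p,q'-\bar p\rangle. \tag{6}$$

So $p'-p$ is orthogonal to some vector within $1/5$ of $(0,2)$. Its vertical component is therefore at most $1/9$ of its horizontal component in absolute value. By symmetry the same holds for $q'-q$. Since (6) also gives $\langle p'-p,q'-q\rangle\ge0$, the two horizontal components cannot have opposite signs.

It follows that a contact is determined by the abscissa $t$ of its midpoint. These abscissas form a compact set $T\subset\mathbb R$. Write the contact as $(\pi_0(t),\pi_1(t))$. Each $\pi_j$ is continuous, and the abscissa of $\pi_j(t)$ is nondecreasing in $t$ and determines $\pi_j(t)$.

A *fan of type $j$* is the convex hull $[a,b]$ of a level set of $\pi_j$ with more than one point. The map $\pi_j$ is constant on $T\cap[a,b]$, and its value is the *center* of the fan. Distinct fans have disjoint interiors. For fans of the same type this follows from monotonicity. For different types, the endpoints of an overlap would be distinct points of $T$ representing the same contact.

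Let $T_j=\pi_j^{-1}(A_j)$. The continuous map $(\pi_0+\pi_1)/2$ sends $T_j$ into $U_j$, so $T_0$ and $T_1$ are $F_\sigma$ separated by Proposition 2. Let $g_k$ be the rule of Fact 1 for these sets and the rate $\gamma_k=2^{-k}$.

If a fan $[a,b]$ has length at least $2\gamma_k$, call $[a+\gamma_k,b-\gamma_k]$ its *$k$-core*. Let $\phi_k(u)$ be the integral from $0$ to $u$ of the function that is 0 on all $k$-cores and 1 elsewhere. Then $\phi_k$ is nondecreasing and 1-Lipschitz, and it varies by at most $2\gamma_k$ on each fan. Put $\ell_k(u)=\lfloor4\phi_k(u)/\gamma_k\rfloor$.

*3) The rule.* Choose times $n_0<n_1<\cdots$ with the following property for $k\ge1$ and $j=0,1$. If $z,z'$ are each within $r_{n_k}$ of both $P$ and $Q$, and within $r_{n_k}$ of a common point of $A_j$, then their abscissas are within $\gamma_k/20$ of points $t,t'\in T$, respectively, with $\pi_j(t)=\pi_j(t')$. Such times exist by compactness: as the radius tends to 1, any limit of such pairs consists of the midpoints of two contacts sharing their endpoint in $\overline{A_j}$.

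The rule updates its answer only at the times $n_k$. If $B(x_{n_k},r_{n_k})$ misses $P$ or $Q$, the class is known, and the rule adopts it as a permanent verdict. Otherwise let $u_k$ be the abscissa of $x_{n_k}$. The rule stores $\ell_k(u_k)$ modulo 20, together with a provisional answer:

- If $u_k$ lies in the $k$-core of a fan of type $i$, answer $i$ if its center belongs to $A_i$, and $1-i$ if not.
- Otherwise answer $g_k(u_k)$.

Before overwriting the stored residue at time $n_{k+1}$, the rule makes one test. Let $j$ be the true class, and let $t,t'$ be as above for $x_{n_k},x_{n_{k+1}}$. They are equal or lie in one fan of type $j$. Hence $\phi_k(u_k)$ and $\phi_k(u_{k+1})$ differ by at most $2.1\gamma_k$, and $\ell_k(u_k)$ and $\ell_k(u_{k+1})$ by at most 9. So the rule can recover $\ell_k(u_k)$, and with it the interval

$$J=\{u:\ell_k(u)=\ell_k(u_k)\}.$$

Suppose $\rho(u_{k+1},J)>\gamma_k/4$. The point at distance $\gamma_k/8$ from $u_{k+1}$ toward $J$ then lies strictly between $t$ and $t'$. It is interior to exactly one fan, whose type is $j$. The rule adopts that type as a permanent verdict.

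Besides the residue of $o$, this takes $20\cdot2+2=42$ states.

*4) Correctness.* All verdicts are correct, so suppose that none is reached. Every cluster point of $(x_{n_k})$ is then the midpoint of a contact with the unknown as an endpoint. Thus every cluster point of $(u_k)$ lies in $T_j$. Since $\rho(u_{k+1},J)\le\gamma_k/4$ in every test,

$$|\phi_k(u_{k+1})-\phi_k(u_k)|\le\gamma_k/2\qquad\text{for all }k. \tag{7}$$

Suppose that, for some $k$, the closed interval between $u_k$ and $u_{k+1}$ meets the $k$-core of a fan $[a,b]$, of type $i$. The function $\phi_k$ has slope one on $[a,a+\gamma_k]$ and $[b-\gamma_k,b]$. So (7) puts $u_{k+1}$ in the $(k+1)$-core of this fan, and by induction every later $u_l$ lies in its $l$-core. A cluster point $t$ then lies in $T_j\cap[a,b]$, and the center is $\pi_i(t)$. The center belongs to $A_i$ exactly when $t\in T_i$, that is, when $i=j$. The provisional answers are therefore eventually correct.

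If there is no such $k$, (7) gives $|u_{k+1}-u_k|\le\gamma_k/2$ for all $k$. Then $u_k$ converges to some $t\in T_j$, with $|u_k-t|\le\gamma_k$. The provisional answers are $g_k(u_k)$, which eventually equal $j$. □

### B. Three or More Dimensions

Here a whole circle of directions is perpendicular to a line. We use the Schreier family of finite sets to select a countable set of these directions with arbitrarily deep accumulation. The last step of the proof is a ranking argument of the kind used for automata on infinite words [13].

*Proposition 10:* In every Euclidean space of dimension at least 3, there are classes that are discernible with memory but not by any finite-state rule.

*Proof:* In the first three coordinates, put $e=(1,0,0)$ and $v(\theta)=(0,\cos\theta,\sin\theta)$. List the rationals without repetition as $a_1,a_2,\dots$. For each nonempty finite set $F$ of positive integers with $|F|\le\min F$, define

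$$\theta_F=\sum_{k\in F}3^{-k},\qquad z_F=a_{\max F}\,e+v(\theta_F),\qquad q_F=a_{\max F}\,e+2v(\theta_F).$$

Let $A_0=\{ae:a\text{ irrational}\}$, and let $A_1$ consist of all the $q_F$.

*1) Memory suffices.* The numbers $\theta_F$ are distinct and lie in $(0,1/2)$. The countable set $\Theta=\{0\}\cup\{\theta_F\}$ is compact, because the condition $|F|\le\min F$ passes to nonempty pointwise limits of sets. So $W=\mathbb Re+v(\Theta)$ is closed. It is a countable union of lines, each containing at most one $z_F$.

Let $Y$ be the closed cylinder $\mathbb Re+K$, and let $Z$ be the set of all $z_F$. Then $Y\setminus Z=(Y\setminus W)\cup(W\setminus Z)$ is $F_\sigma$. The ball $B(q_F,1)$ meets $Y$ only at $z_F$, which is not in $U_0$. Thus $Y\setminus Z$ contains $U_0$ and misses the $F_\sigma$ set $U_1$. Proposition 3 applies.

*2) A family of information sequences.* Suppose that an $m$-state rule discerns the classes. We construct real numbers $\xi_n$ and a family of sequences called *tracks*. On every track, the $n$th term has the form $\xi_ne+v(\theta)$. Each track has a label $F$, and uses $\theta=\theta_F$ from its creation onward.

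After each stage, finitely many tracks are defined up to a common time $N$, and the following hold:

(a) Each track satisfies $\|x_n-x_N\|<\epsilon_n$ for all $n\le N$.

(b) A closed interval $I$ of positive length, centered at $\xi_N$, satisfies $|a-\xi_n|\le\epsilon_n$ for all $a\in I$ and $n\le N$.

Begin with $N=1$, $\xi_1=0$, $I=[-\epsilon_1,\epsilon_1]$, and one track labeled $\{m+1\}$.

At stage $i$, select a track whose label $F$ has at most $m$ elements. Schedule the selections so that every such track is selected infinitely often. Choose $k>\max(i,\max F)$ such that $a_k$ is interior to $I$ and

$$\|x_n-x_N\|+|a_k-\xi_N|+3^{-k}<\epsilon_n$$

for every track and all $n\le N$. Continue all tracks with $\xi_n=a_k$. Create a new track, labeled $F'=F\cup\{k\}$, which agrees with the selected one through time $N$. Note that $|F'|\le m+1=\min F'$.

If this continued forever, the new track would equal $z_{F'}$ after time $N$, and each earlier term $x_n$ would be within $\epsilon_n$ of $z_{F'}$. It would be an information sequence for $q_{F'}$. So the rule answers 1 on it at some time $N'>N$. End the stage at $N'$. Replace $I$ by a closed subinterval of positive length, centered at $a_k$, that omits $a_i$ and has half-length at most $\epsilon_{N'}$. Both (a) and (b) persist.

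The nested intervals have a common point $\xi$, which is irrational. By (b), every track is an information sequence for the same object $x=\xi e\in A_0$.

*3) Counting states.* A *node* is a pair $(n,s)$ such that some information sequence for $x$ leaves the rule in state $s$ after time $n$. Write $\nu'\prec\nu$ if observations obeying (1) can take the rule from node $\nu$ to node $\nu'$ with at least one answer 1. An infinite descending chain would give an information sequence for $x$ with infinitely many errors. Hence each node has an ordinal rank

$$\alpha(\nu)=\sup\{\alpha(\nu')+1:\nu'\prec\nu\}.$$

Along any information sequence for $x$, the rank never increases, and it strictly decreases whenever the rule answers 1. In particular, it is eventually constant on each track.

A track whose label has at most $m$ elements is selected at some stage after its rank has stabilized. The track created then has a strictly smaller final rank. Starting from the first track, we obtain $m+1$ tracks with distinct final ranks. At a large enough time they occupy $m+1$ distinct states, a contradiction. □

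## VI. Examples

### A. A Geometric Problem

Place the middle-thirds Cantor set $C$ on the horizontal axis of the Euclidean plane. Let $A_0$ be $C$ without the endpoints of its gaps. Above each gap take the point at distance 2 from both endpoints, and let these points form $A_1$.

The unit disk about a point of $A_1$ meets $C+K$ in just two points, neither of which is in $U_0$. Their height is less than 1 and tends to 1 as the gap shrinks. The set $M$ of all such points is therefore closed in the open half-plane below height 1. So $(C+K)\setminus M$ is an $F_\sigma$ set that contains $U_0$ and misses the $F_\sigma$ set $U_1$. By Proposition 3, the classes are discernible with memory. The gap endpoints are dense in $C$, so the Baire argument of Lemma 1 excludes every memoryless rule.

### B. System Identification

Consider impulse responses with $d$ taps, estimated with error bounds of the form (1). If the error is measured by peak-to-peak gain, which is the $\ell_1$ norm, the latest estimate suffices for every solvable classification problem. If it is measured in the $H_2$ norm, which is Euclidean, some problems require memory when $d=2$, and some require unbounded memory when $d\ge3$. For infinite impulse responses, Proposition 6 shows that memory helps even in the $\ell_1$ norm.

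## VII. Concluding Remarks

With a noise floor, discernibility depends on convex geometry as well as topology. Without memory, the Cesaro criterion still gains nothing. Memory gains something in every Banach space whose ball is not a finite-dimensional polytope. In finite dimensions, the remark after Proposition 1 shows that this can happen only when at least one class is not $F_\sigma$. The classes of Lemma 1 are not much more complicated: one is countable, and the other is a compact set with countably many points removed.

Three questions remain. Our proof of Proposition 9 gives $m_0\le42\cdot10^{10}$, and the least possible value is unknown. We have proved that the condition of Proposition 2 is sufficient only for uniformly convex spaces and finite-dimensional polytopes. Finally, it would be interesting to characterize the norms for which a bounded number of states always suffices.
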